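\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Minimal Communication for Weak-Signal Detection with Many Sensors and Block Coding over Lossy Binary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the amount of communication that a sensor network needs to detect a weak signal is determined. The signal state is drawn afresh in each time slot and is observed in independent noise by any number of sensors. Each sensor may use any block code, without feedback, on its own lossy binary channel. For a known amplitude $\theta\to0$, equal priors and a fixed error probability, the least number of channel uses per slot is found within a factor $1+o(1)$ for every noise density. It is given by a design problem for Poisson streams of one-bit alarms. It has the classical order $\theta^{-2}$ if the score of the noise is sub-Gaussian, and smaller order otherwise. In generalized Gaussian noise of shape $\beta$, the order is $\theta^{-2\beta}\ln(1/\theta)$ for $\beta<1$, $\theta^{-2}$ for $1\le\beta\le2$, $\theta^{-\beta/(\beta-1)}$ for $\beta>2$, and $\ln(1/\theta)$ for uniform noise. The leading constant is variational for $2\le\beta<\infty$ and explicit otherwise. For $2<\beta<\infty$ the full saving needs exponentially many sensors, and the sharp tradeoff for networks of intermediate size is also derived.
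\end{abstract}
{\bf Keywords:} Weak-signal detection, quantization, generalized Gaussian noise, CEO problem, Poisson approximation

\section{Introduction}
Sensors quantize because communication is scarce. In \cite{Fang}, a one-bit threshold is designed for detecting a weak signal in Gaussian noise over a binary symmetric channel. In \cite{Ciuonzo}, the Rao test is applied to this problem and other noise densities are considered. In \cite{WZX}, Wang, Zhu and Xu solve the threshold problem for generalized Gaussian noise (GGN) and an arbitrary binary channel, and find that the solution changes character at the shapes $\beta=1$ and $\beta=2$. These designs spend one channel use on every observation, so a signal of amplitude $\theta$ costs on the order of $\theta^{-2}$ channel uses. They do not say how much communication is necessary, or whether one-bit quantizers remain competitive when all codes are allowed.

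With block coding, this is a question about the CEO problem. In \cite{BZV}, that problem is introduced, and the error exponent is found for a fixed discrete observation channel as the sum rate grows; see also \cite{Seo}. Exact rates at a given distortion are known in special cases, including the quadratic Gaussian problem \cite{Oohama}, the binary erasure problem \cite{WA} and logarithmic loss \cite{CW}. In \cite{VV}, it is observed that non-regular models change the rate of distributed estimation. Weak-signal detection is a different limit: the error probability is fixed and the observation channel degenerates.

\subsection{Related Work and Main Contributions}
Besides \cite{WZX,BZV}, the closest work concerns information constraints. In \cite{Braverman}, the communication needed for testing is bounded below, up to constants, by the reciprocal of a strong data processing constant when the likelihood ratio is bounded. The order $\theta^{-2}$ is deduced for Gaussian noise. In \cite{Raginsky}, such constants are related to sub-Gaussian concentration. In \cite{KJ}, tight information bounds are obtained for testing a biased coin with unlimited agents. In \cite{BO}, Fisher information is bounded by a multiple of mutual information when the score is sub-Gaussian, with a sharp constant for Gaussian mean estimation. Heavier-tailed scores are treated under bit constraints in \cite{BHO}.

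The main contribution of this paper is a first-order exact solution for every noise density. Theorem \ref{t1} reduces the CEO problem with weak observations, for any finite source and loss, to the design of Poisson streams of one-bit alarms. Theorems \ref{t2}--\ref{t4} concern a known amplitude and equal priors. Theorem \ref{t2} shows that the reduction loses only a factor $1+o(1)$, and that a sub-Gaussian score is necessary and sufficient for the $\theta^{-2}$ law. Theorem \ref{t3} evaluates the answer in GGN. Outside $1\le\beta\le2$, it is smaller than the cost of the designs in \cite{Fang,Ciuonzo,WZX} by a power of $\theta$, at the price of more sensors and of coding delay. Theorem \ref{t4} quantifies the price in sensors for $\beta>2$.

Several ingredients are borrowed. The single-letter reduction follows \cite{BZV}, and the Poisson approximation of product experiments is Le Cam's \cite{LeCam}. Reporting only rare observations is the idea of censoring \cite{Rago}, and the efficiency of entropy-coded remote thresholds for Gaussian sources appears in \cite{MN}.

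\subsection{Organization}
Section \ref{setup} describes the model. Section \ref{design} states and proves the theorems. Section \ref{num} evaluates some of the formulas, and Section \ref{con} concludes. The propositions are proved in the Appendix.

\section{Problem Setup}\label{setup}
In this section, the network is described and reduced to a single time slot. Information is measured in nats. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants.

The states $V_1,\dots,V_K$ of $K$ slots are independent, with a strictly positive prior $\pi$ on a finite set $\mathcal V$. Given the states, the real observations $Y_{ij}$ of sensors $i=1,\dots,N$ are independent, and $Y_{ij}$ has law $P_{V_j}$. Sensor $i$ maps its $K$ observations and private randomness to $n_i$ bits. These cross its own memoryless channel, which flips $0$ with probability $q_0$ and $1$ with probability $q_1$. It is assumed that $q_0+q_1\ne1$, so the capacity $C$ is positive. From all the channel outputs, the fusion center (FC) makes decisions $a_j$ in a finite set. Its risk is $K^{-1}\sum_j\E\,d(V_j,a_j)$, where $0\le d\le1$. Define
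\begin{equation}
B(\eps)=\lim_{\delta\downarrow0}\ \inf\Big\{\frac1K\sum_{i=1}^Nn_i:\ \text{risk}\le\eps+\delta\Big\},\qquad R(\eps)=C\,B(\eps),
\end{equation}
where the infimum is over all $N$, $K$ and codes. Thus $B$ counts channel uses per slot. When $N$ is prescribed, $R_N$ is written for $R$.

The \emph{weak-signal test} is the case
\begin{equation}\label{test}
Y_{ij}=\theta V_j+W_{ij},\qquad \Pr(V_j=0)=\Pr(V_j=1)=\tfrac12 .
\end{equation}
Here $\theta>0$ is known, the noise is i.i.d.\ with density $f$, the risk is the error probability, and $\eps\in(0,\frac12)$ is fixed. The GGN density is
\begin{equation}
f(w)=\frac{\alpha\beta}{2\Gamma(1/\beta)}e^{-(\alpha|w|)^\beta},
\end{equation}
and $\beta=\infty$ denotes the uniform density on $[-1/\alpha,1/\alpha]$. Unlike in \cite{WZX}, the state is redrawn in each slot, since otherwise one sensor with a long block could decide alone. The scheme of \cite{WZX}, applied slot by slot, is one of the admissible codes.

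\subsection{Quantizer Banks}
A \emph{quantizer} is a possibly randomized map from one observation $Y_i$ to a finite-valued $U_i$. A \emph{bank} consists of one quantizer per sensor, randomized independently. Its risk is the Bayes risk given $(U_1,\dots,U_N)$, and its cost is $\sum_iI(U_i;Y_i|V)$. A \emph{mixture} is a finite convex combination, whose risk and cost are the corresponding averages.

\begin{proposition}\label{p1}
(a) A code with $N$ sensors, risk $e$ and $b$ channel uses per slot yields a mixture of banks of size $N$ with risk at most $e$ and cost at most $Cb$.

(b) Given a mixture of banks of size $N$ with risk at most $\eps$, $R_N(\eps)$ is at most its cost plus $H(\pi)$, by Berger--Tung coding. It is also at most the average of $\sum_iH(U_i)$, by entropy coding each sensor's outputs separately.
\end{proposition}
\begin{proof}See Appendix \ref{a1}.\end{proof}

\subsection{Poisson Designs}
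Let $P=\sum_v\pi_vP_v$ be the law of one observation $Y$. Let $X(y)$ be the posterior law of $V$ given $Y=y$, a point of the probability simplex $\Delta$. The weakness of the observations is measured by $\eta=\E\|X(Y)-\pi\|^2$.

A \emph{design} is a finite measure $\mu$ on $\Delta$ with finite support. It represents an experiment with one stream of alarms for each atom $x$. In state $v$ the numbers of alarms are independent Poisson variables with means $\mu(\{x\})x_v/\pi_v$. Let $e(\mu)$ be the Bayes risk of this experiment. For a price $g:\Delta\to[0,\infty]$, put
\begin{equation}
\Psi_g(\eps)=\inf\Big\{\sum_kw_k\int g\,d\mu_k:\ \sum_kw_k\,e(\mu_k)\le\eps\Big\},
\end{equation}
where the infimum is over mixtures of designs $\mu_k$ with weights $w_k$. This function is convex and nonincreasing. The relevant price of an alarm is
\begin{equation}\label{price}
\ell(x)=\inf\Big\{D(\nu\|P):\int X\,d\nu=x\Big\}-D(x\|\pi),
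\end{equation}
where $\nu$ ranges over probability measures and $D$ is relative entropy. By data processing, $\ell\ge0$.

Experiments will be compared through their Hellinger transforms. If the posterior of an experiment has law $m$, its transform is
\[
\Phi_z=\int\prod_v(x_v/\pi_v)^{z_v}\,dm(x),\qquad z\in\Delta,
\]
with $0^0=1$. Transforms multiply over conditionally independent observations. Summing the Poisson series shows that a design has
\begin{equation}\label{hell}
\Phi_z=\exp\Big(-\int k_z\,d\mu\Big),\qquad k_z(x)=\sum_vz_v\frac{x_v}{\pi_v}-\prod_v\Big(\frac{x_v}{\pi_v}\Big)^{z_v}.
\end{equation}
The function $k_z$ is continuous, convex and nonnegative, and $k_z(\pi)=0$. The next fact is classical \cite{LeCam}.

\begin{proposition}\label{p2}
If the transforms of two sequences of experiments differ by $o(1)$ at every $z\in\Delta$, then their Bayes risks differ by $o(1)$.
\end{proposition}
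\begin{proof}See Appendix \ref{a2}.\end{proof}

\section{Quantizer Design}\label{design}
In this section, the problem is solved first for general weak observations, then for the test (\ref{test}), and then for GGN. Finally, the number of sensors is restricted.

\subsection{Arbitrary Weak Observations}
\begin{theorem}\label{t1}
Fix $\pi$ and $d$. There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that for all observation laws $(P_v)$ with $\eta>0$ and all $\eps$,
\begin{equation}\label{sandwich}
\Psi_\ell(\eps+\omega(\eta))\le R(\eps)\le\Psi_\ell(\eps)+H(\pi).
\end{equation}
The upper bound is achieved by Berger--Tung codes whose test channels are randomized one-bit quantizers.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Given a bank, let $m_i$ be the law of the posterior $\E[X(Y_i)|U_i]$, and call $\mu=\sum_im_i$ its \emph{associated design}. Since $I(U_i;Y_i|V)=I(U_i;Y_i)-I(U_i;V)$, applying (\ref{price}) to the conditional laws of $Y_i$ given $U_i$ yields
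\begin{equation}\label{costlb}
\sum_iI(U_i;Y_i|V)\ge\int\ell\,d\mu .
\end{equation}
Put $h_i=\int k_z\,dm_i\in[0,1]$ and $h=\sum_ih_i$. The bank has transform $\prod_i(1-h_i)$, and the design has transform $e^{-h}$. Replacing one factor at a time gives
\[
\Big|e^{-h}-\prod_i(1-h_i)\Big|\le\sum_i\frac{h_i^2}2e^{h_i-h}\le\frac{he^{1-h}}2\max_ih_i\le\frac12\E\,k_z(X(Y)),
\]
where the last step uses Jensen's inequality. The right side tends to zero with $\eta$, whatever the bank.

Let $\omega_0(\eta)$ be the supremum of the absolute difference between the risks of a bank and its associated design, over all banks and all models of weakness at most $\eta$. Proposition \ref{p2} shows that $\omega_0(\eta)\to0$. Proposition \ref{p1}(a) and (\ref{costlb}) now give the lower bound with $\omega(\eta)=\omega_0(\eta)+\eta$.

\emph{Upper bound.} Consider an atom $x$ of mass $a$ in a design of finite cost. Choose $\nu$ nearly attaining the infimum in (\ref{price}), and let $\psi=d\nu/dP$. Assign $n$ sensors to this atom, each with the quantizer
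\begin{equation}
\Pr(U=1|Y=y)=\varphi_n(y)=\min\{1,a\psi(y)/n\}.
\end{equation}
Since $n\varphi_n\uparrow a\psi$ and $dP_v=(X_v/\pi_v)dP$, one has $n\int\varphi_n\,dP_v\to ax_v/\pi_v$. The number of ones therefore converges in total variation to the required Poisson variable.

Write $p_n=\E\varphi_n(Y)$. Bounding relative entropy by the $\chi^2$ divergence for the output $0$ gives
\[
nI(U;Y)\le\E\Big[n\varphi_n\ln\frac{n\varphi_n}{np_n}\Big]+\frac{n\E\varphi_n^2}{1-p_n}\longrightarrow aD(\nu\|P)
\]
by dominated convergence. The posterior given $U=1$ tends to $x$, so $\liminf nI(U;V)\ge aD(x\|\pi)$. Hence the limiting cost of these sensors exceeds $a\ell(x)$ by an arbitrarily small amount. Treat every atom of every design in a mixture in this way, and apply Proposition \ref{p1}(b).
\end{proof}

\subsection{Arbitrary Noise Density}
From now on the model is (\ref{test}), and limits are taken as $\theta\downarrow0$. The posterior $x=(\frac{1-t}2,\frac{1+t}2)$ is identified with $t\in[-1,1]$. An atom of mass $a$ at $t$ thus has Poisson means $a(1-t)$ and $a(1+t)$. Define
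\[
L(y)=\ln\frac{f(y-\theta)}{f(y)},\qquad T=\tanh\frac{L(Y)}2,\qquad \Lambda(s)=\ln\E e^{sT},\qquad\sigma^2=\sup_{s\ne0}\frac{2\Lambda(s)}{s^2}.
\]
Then $dP_0=(1-T)dP$, $dP_1=(1+T)dP$ and $\E T=0$. Let $J(t)$ be the infimum in (\ref{price}), so that $J(t)-t^2\le\ell(t)\le J(t)$. The Gibbs variational principle gives $\Lambda(s)=\sup_t[st-J(t)]$. As in \cite{BG}, it follows that
\begin{equation}\label{dual}
J(t)\ge st-\Lambda(s),\qquad\inf_{t\ne0}\frac{J(t)}{t^2}=\frac1{2\sigma^2},\qquad \kappa:=\inf_{t\ne0}\frac{\ell(t)}{t^2}=\frac1{2\sigma^2}+O(1).
\end{equation}

Let $Q$ be the standard normal tail function, and put $\lambda_\eps=4Q^{-1}(\eps)^2$. The density $f$ is said to have a \emph{sub-Gaussian score} if it has an absolutely continuous version and $S=-f'/f$ satisfies $\E e^{aS(W)^2}<\infty$ for some $a>0$.

\begin{theorem}\label{t2}
For the test (\ref{test}) with any noise density $f$, the following hold.

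(a) $R(\eps)\sim\Psi_\ell(\eps)\asymp\sigma^{-2}\to\infty$. In particular, the codes of Theorem \ref{t1} are asymptotically optimal.

(b) If $f>0$ and $\ln f$ is uniformly continuous, then $R(\eps)\sim\lambda_\eps/(8\sigma^2)$.

(c) If $f$ has a sub-Gaussian score, then $R(\eps)\asymp\theta^{-2}$. Otherwise $R(\eps)=o(\theta^{-2})$.
\end{theorem}

Two facts about designs are needed. The second uses the Lindeberg condition
\begin{equation}\label{lind}
\int_{|t|\ge\delta}t^2\,d\mu_\theta\to0\quad\text{for every }\delta>0 .
\end{equation}

\begin{proposition}\label{p3}
For any price $g$, with $\kappa_g=\inf_{t\ne0}g(t)/t^2$,
\[
\frac{\kappa_g}2\ln\frac1{4\eps(1-\eps)}\le\Psi_g(\eps)\le2\kappa_g\ln\frac1{2\eps}.
\]
Deleting the atoms in a set $F$ from a design $\mu$ increases its risk by at most $(\int_Ft^2d\mu)^{1/2}$.
\end{proposition}
\begin{proof}See Appendix \ref{a3}.\end{proof}

\begin{proposition}\label{p4}
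(a) If (\ref{lind}) holds and $4\int t^2d\mu_\theta\to\lambda<\infty$, then $e(\mu_\theta)\to Q(\sqrt\lambda/2)$.

(b) Let $r_\theta>0$, and let $\mathcal M_\theta$ be sets of designs. Suppose that, along any sequence $\theta\to0$, designs $\mu_\theta\in\mathcal M_\theta$ with $r_\theta^{-1}\int\ell\,d\mu_\theta\to\lambda<\infty$ satisfy (\ref{lind}) and $\limsup4\int t^2d\mu_\theta\le\lambda$. Then mixtures from $\mathcal M_\theta$ with risk at most $\eps+o(1)$ cost at least $(\lambda_\eps-o(1))r_\theta$.

(c) If $\kappa\to\infty$ and $\inf_{|t|\ge\delta}\ell(t)/\kappa\to\infty$ for every $\delta>0$, then $\Psi_\ell(\eps)\sim\lambda_\eps/(8\sigma^2)$.
\end{proposition}
\begin{proof}See Appendix \ref{a4}.\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) Translation is continuous in $L^1$, so $2\eta=\E T^2\le\E|T|=\frac12\|f(\cdot-\theta)-f\|_1\to0$. Since $\Lambda(s)\le\min\{|s|,\frac12s^2e^{|s|}\E T^2\}$, also $\sigma\to0$. By (\ref{dual}) and Proposition \ref{p3}, $\Psi_\ell(\eps)\asymp\Psi_\ell(\eps/2)\asymp\sigma^{-2}$. Convexity gives
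\[
0\le\Psi_\ell(\eps)-\Psi_\ell(\eps+\omega)\le\frac{2\omega}\eps\Psi_\ell(\eps/2)=o(\sigma^{-2}).
\]
The two sides of (\ref{sandwich}) are therefore asymptotically equal.

(b) Here $\sup|T|\to0$. For each $\delta>0$, eventually $\ell=\infty$ on $|t|\ge\delta$, and Proposition \ref{p4}(c) applies.

(c) The equivalence, up to absolute constants, of the tail, moment and Laplace transform definitions of a centered sub-Gaussian variable will be used \cite[Prop.~2.5.2]{Ver}. For bounded $\varphi$ with a bounded continuous derivative,
\begin{equation}\label{deriv}
\frac2\theta\E[\varphi(Y)T]=\frac{\E[\varphi(W+\theta)-\varphi(W)]}\theta\to\E\varphi'(W).
\end{equation}
Taking $\varphi=\tanh$ and using $\sigma\ge(\E T^2)^{1/2}\ge\E|T|$ shows that $\liminf\sigma/\theta>0$.

Suppose that $\sigma/\theta$ is bounded along some sequence. Along it, $\|2T/\theta\|_q\le b\sqrt q$ for all $q\ge2$, with $b$ constant. H\"older's inequality and (\ref{deriv}) give
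\[
|\E\varphi'(W)|\le b\sqrt q\,\|\varphi(W)\|_{q/(q-1)}\qquad(\varphi\in C_c^\infty).
\]
By duality, $f'=-Sf$ as distributions, for a function $S$ with $\|S(W)\|_q\le b\sqrt q$ for all $q\ge2$. Thus $f$ has a sub-Gaussian score. Without such a score, $\sigma/\theta\to\infty$, and (a) gives $R(\eps)=o(\theta^{-2})$.

Conversely, a sub-Gaussian score is centered, so $\E e^{sS(W)}\le e^{b^2s^2/2}$ for some $b$ and all $s$. For a Borel set $A$, let $m(x)=\Pr(W+x\in A)$. Then $m'(x)=\E[S(W);W+x\in A]$. The Gibbs principle, applied to the law of $W$ conditioned on this event, gives $|m'|\le bm\sqrt{2\ln(1/m)}$. Hence $h=\sqrt{\ln(e/m)}$ satisfies $|h'|\le b$ wherever $m>0$. In particular, $m$ is positive everywhere unless it vanishes identically.

Take $A=\{T\ge a\}$ with $a>0$ and $P(A)>0$. Then $m(\theta)\ge(1+a)P(A)$ and $m(0)\le(1-a)P(A)$. For $b\theta\le1$,
\[
2a\le\ln\frac{m(\theta)}{m(0)}=h(0)^2-h(\theta)^2\le3b\theta h(\theta)\le3b\theta\sqrt{\ln\frac e{P(A)}} .
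\]
The same argument applies to $-T$. So $T/\theta$ has uniformly sub-Gaussian tails, and $\sigma=O(\theta)$. Part (a) completes the proof.
\end{proof}

One consequence will be used twice. Let $N$ sensors all use $U=1\{Y\in A\}$, and put $t_A=\E[T|Y\in A]$. Suppose that $P(A)\to0$, $t_A\to0$ and $4NP(A)t_A^2\to\lambda\in(0,\infty)$. The atoms of the associated design tend to zero, and $\int t^2d\mu=NP(A)t_A^2/(1-P(A))$. By Proposition \ref{p4}(a) and $\omega_0(\eta)\to0$,
\begin{equation}\label{ident}
\text{risk}\to Q(\sqrt\lambda/2),\qquad NH(U)\sim\frac\lambda{4t_A^2}\ln\frac1{P(A)} .
\end{equation}
The risk is eventually below $\eps$ whenever $\lambda>\lambda_\eps$.

\subsection{Generalized Gaussian Noise}
Let $c(t)=\ln\frac{1+t}{1-t}$ be the log-likelihood ratio of an alarm at $t$. For $1<p\le2$, define
\begin{equation}
\rho_p(\eps)=\Psi_g(\eps)\quad\text{with}\quad g(t)=|c(t)|^p .
\end{equation}
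This number depends only on $p$ and $\eps$. It is finite and positive by Proposition \ref{p3}.

\begin{theorem}\label{t3}
For the test (\ref{test}) in GGN, with $p=\beta/(\beta-1)$ in the third case,
\begin{equation}
C\,B(\eps)\sim\begin{cases}
\lambda_\eps\,(\alpha\theta)^{-2\beta}\ln(1/\theta),&0<\beta<1,\\[1mm]
\dfrac{\lambda_\eps\,\Gamma(1/\beta)}{2\beta^2\,\Gamma(2-1/\beta)}\,(\alpha\theta)^{-2},&1\le\beta<2,\\[3mm]
\rho_p(\eps)\,(\alpha\beta\theta)^{-p},&2\le\beta<\infty,\\[1mm]
\frac12\ln\frac1{2\eps}\,\ln(1/\theta),&\beta=\infty .
\end{cases}
\end{equation}
For $\beta<1$ and for $\beta\ge2$, this is attained by deterministic one-bit quantizers followed by separate entropy coding and channel coding. For $\beta<1$, a common window and $O(\theta^{-1-2\beta}\ln(1/\theta))$ sensors suffice. For $\beta\ge2$, threshold quantizers with time sharing suffice.
\end{theorem}

The four ranges are proved in turn. By scaling, take $\alpha=1$ and $\theta<1$, and put $u=\ln(1/\theta)$. For finite $\beta$, $L(y)=|y|^\beta-|y-\theta|^\beta$.

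\subsubsection{$0<\beta<1$}
Here $\ln f$ is uniformly continuous. By Theorem \ref{t2}(b), it suffices to prove $\sigma^2\sim\theta^{2\beta}/(8u)$.

Subadditivity gives $|L|\le\theta^\beta$. On the window $A=[\theta,\theta+\theta/u]$, which lies at the cusp of the shifted density, $L\ge\theta^\beta(1-u^{-\beta})$. Hence $t_A\sim\theta^\beta/2$, while $P(A)\sim f(0)\theta/u$. Conditioning $P$ on $A$ gives $J(t_A)\le\ln(1/P(A))\sim u$. By (\ref{dual}), $\sigma^2\ge(1-o(1))\theta^{2\beta}/(8u)$. Moreover, (\ref{ident}) shows that this window achieves the stated rate with the stated number of sensors.

For the reverse inequality, let $\xi=2T/\theta^\beta$. The mean value theorem, applied for $|y|\ge2\theta$, gives $|\xi|\le\min\{1,(2\theta/|Y|)^{1-\beta}\}$. The density of $Y$ is at most $f(0)$. With $a=\min\{\frac12,1-\beta\}$, it follows that
\[
\E\xi^2=O(\theta^a),\qquad\Pr(|\xi|>a/8)=O(\theta),
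\]
where the first estimate is obtained by splitting at $|Y|=\sqrt\theta$. If $|s|\le au/2$, then
\[
\ln\E e^{s\xi}\le\tfrac12s^2e^{|s|}\E\xi^2=O(s^2\theta^{a/2})=o(s^2/u).
\]
If $|s|>au/2$, then $\E e^{s\xi}\le e^{a|s|/8}+O(e^{|s|-u})$. Both exponents are at most $s^2/(4u)$, which tends to infinity uniformly in this range. Thus $\ln\E e^{s\xi}\le(1+o(1))s^2/(4u)$ uniformly in $s$, as required.

\subsubsection{$1\le\beta<2$}
The first estimates hold for every finite $\beta\ge1$. Let $\xi=2T/\theta$ and $\zeta=(|Y|+1)^\beta$. The density of $Y$ is at most $f(0)\exp(-(|y|-1)_+^\beta)$. Together with the mean value theorem, this gives
\begin{equation}\label{env}
|\xi|\le\frac{|L(Y)|}\theta\le\beta\zeta^{1-1/\beta},\qquad\sup_{\theta<1}\E e^{a\zeta}<\infty\quad\text{for every }a<1 .
\end{equation}
As a function of $y\ne0$, $\xi$ converges to the score $S(y)=\beta\,\mathrm{sgn}(y)|y|^{\beta-1}$. Put $\widetilde\Lambda(s)=\ln\E e^{s\xi}$ and $\Lambda_S(s)=\ln\E e^{sS(W)}$. By dominated convergence, $\widetilde\Lambda''\to\Lambda_S''$ locally uniformly. Both functions and their first derivatives vanish at zero, so
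\begin{equation}\label{loc}
\widetilde\Lambda(s)/s^2\to\Lambda_S(s)/s^2\quad\text{uniformly for bounded }s\ne0 .
\end{equation}

Now let $\beta<2$. Young's inequality and (\ref{env}) give $\widetilde\Lambda(s)\le b(1+|s|^\beta)$, with $b$ independent of $\theta$. With (\ref{loc}), this yields
\[
4\sigma^2/\theta^2\to\sup_{s\ne0}2\Lambda_S(s)/s^2 .
\]
Taking $s=\pm M/\theta$ in $J(t)\ge2st/\theta-\widetilde\Lambda(s)$ gives $\theta^2J(t)\ge2M\delta-o(1)$ for $|t|\ge\delta$. Since $M$ is arbitrary, Proposition \ref{p4}(c) applies.

It remains to compute the supremum. With $h=1-1/\beta\in[0,\frac12)$,
\[
\E S^{2k}=\beta^{2k}\frac{\Gamma(1+(2k-1)h)}{\Gamma(1-h)},\qquad I_\beta:=\E S^2=\beta^2\frac{\Gamma(2-1/\beta)}{\Gamma(1/\beta)} .
\]
Wendel's inequality \cite{Wendel} states that $x(x+s)^{s-1}\le\Gamma(x+s)/\Gamma(x)\le x^s$ for $x>0$ and $0\le s\le1$. For $k\ge1$ and $x=1+(2k-1)h$, it gives
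\[
\frac{\E S^{2k+2}}{I_\beta\,\E S^{2k}}=\frac{\Gamma(x+2h)}{\Gamma(x)}\cdot\frac{\Gamma(1-h)}{\Gamma(1+h)}\le\frac{x^{2h}(1+h)^{1-2h}}{1-h}\le2x\le2k+1 .
\]
Thus $\E S^{2k}\le(2k-1)!!\,I_\beta^k$, and the odd moments vanish. Hence $\Lambda_S(s)\le I_\beta s^2/2$, with equality to second order at zero. Therefore $\sigma^2\sim I_\beta\theta^2/4$ and $R(\eps)\sim\lambda_\eps/(2I_\beta\theta^2)$.

\subsubsection{$2\le\beta<\infty$}
In this range, alarms with log-likelihood ratios of constant size are affordable. The following proposition replaces Proposition \ref{p4}.

\begin{proposition}\label{p5}
Let $g$ be a price with $\kappa_g<\infty$, and let $r=r_\theta>0$. Suppose that for every $\gamma\in(0,1)$ and all small $\theta$,
\begin{equation}\label{star}
\ell(t)\ge r\min\{(1-\gamma)g(t),\,t^2/\gamma\}\quad\text{for all }t .
\end{equation}
Then $\liminf\Psi_\ell(\eps)/r\ge\Psi_g(\eps)$.
\end{proposition}
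\begin{proof}See Appendix \ref{a5}.\end{proof}

Take $g=|c|^p$ and $r=(\beta\theta)^{-p}$. Since $c(T)=L(Y)$, (\ref{env}) gives $rg(T)\le\zeta$. The function $g$ is convex. For any $\nu$ with $\int T\,d\nu=t$, the Gibbs principle and Jensen's inequality therefore give
\[
D(\nu\|P)\ge(1-\tfrac\gamma2)rg(t)-\ln\E e^{(1-\gamma/2)\zeta}.
\]
The last term is bounded, and $rg(t)\ge(2|t|/(\beta\theta))^p$. So there is $M=M(\gamma)$ such that
\begin{equation}\label{large}
\ell(t)\ge(1-\gamma)rg(t)\qquad(|t|\ge M\theta).
\end{equation}
By (\ref{loc}), there is $b\ge1$ with $\widetilde\Lambda(s)\le bs^2$ for $|s|\le M$ and small $\theta$. Choosing $s=t/(b\theta)$ in $J(t)\ge2st/\theta-\widetilde\Lambda(s)$ gives
\begin{equation}\label{small}
\ell(t)\ge\Big(\frac1{b\theta^2}-1\Big)t^2\qquad(|t|<M\theta).
\end{equation}
If $\beta>2$, then $p<2$, and the right side is eventually at least $rt^2/\gamma$. If $\beta=2$, then $\Lambda_S(s)=s^2$, so one may take $b=1+\gamma/2$. In that case $rg(t)\sim t^2/\theta^2$ uniformly for $0<|t|<M\theta$, and (\ref{large}) extends to all $t$. Thus (\ref{star}) holds in both cases, and $\liminf R(\eps)/r\ge\rho_p(\eps)$.

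For achievability, fix a mixture of designs with risk below $\eps$ and $g$-cost close to $\rho_p(\eps)$. This is possible because a finite convex function is continuous. Consider an atom $t\in(0,1)$ of mass $a$. Choose $A=[\tau,\infty)$ with $L(\tau)=c(t)$, so that
\begin{equation}
\tau\sim\Big(\frac{c(t)}{\beta\theta}\Big)^{1/(\beta-1)} .
\end{equation}
The tail estimate $\Pr(W\ge x)\sim f(x)/(\beta x^{\beta-1})$ shows that $P_1(A)/P_0(A)\to e^{c(t)}$ and $\ln(1/P(A))\sim\tau^\beta\sim rg(t)$. Give this threshold to $\lceil a/P(A)\rceil$ sensors. Their alarm count converges to a Poisson variable with means $a(1\mp t)$, and their total entropy is asymptotic to $a\,r\,g(t)$. Negative atoms are handled by the reflection $y\mapsto\theta-y$, and an atom at zero is dropped. Proposition \ref{p1}(b) gives the matching upper bound.

\subsubsection{$\beta=\infty$}
Now $T$ takes each of the values $\pm1$ with probability $\theta/4$, and is zero otherwise. For $|s|\le u$,
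\[
\Lambda(s)\le\tfrac\theta2(\cosh s-1)\le s^2/(2u^2).
\]
Use (\ref{dual}) with $s=u\,\mathrm{sgn}(t)$ if $|t|\ge\gamma/2$, and with $s=2ut/\gamma$ otherwise. The results are $\ell(t)\ge u|t|-\frac32$ and $\ell(t)\ge(2u/\gamma-2/\gamma^2-1)t^2$, respectively. Hence (\ref{star}) holds with $r=u$ and $g(t)=|t|$.

Poisson variables with means $a(1\pm t)$ can be coupled to agree with probability $e^{-2a|t|}$. So $e(\mu)\ge\frac12\exp(-2\int|t|\,d\mu)$, and Jensen's inequality gives $\Psi_g(\eps)\ge\frac12\ln\frac1{2\eps}$. Conversely, $\lceil4a/\theta\rceil$ sensors with threshold $1$ have risk tending to $\frac12e^{-2a}$ and total entropy asymptotic to $au$. This completes the proof of Theorem \ref{t3}. \hfill$\square$

\subsection{Number of Sensors and Optimal Threshold}
For $2<\beta<\infty$, the preceding construction uses a very large network. The next theorem covers the sizes between $\theta^{-2}$ and that scale.

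\begin{theorem}\label{t4}
Consider the test (\ref{test}) in GGN with $2<\beta<\infty$. Let $N$ depend on $\theta$ so that $u_N=\ln(N\theta^2)\to\infty$ and $u_N=o(\theta^{-p})$. Then
\begin{equation}\label{finite}
R_N(\eps)\sim\frac{\lambda_\eps}{(\alpha\beta\theta)^2\,u_N^{1-2/\beta}} .
\end{equation}
This is attained, with separate entropy coding and channel coding, by a common threshold $\tau\sim u_N^{1/\beta}/\alpha$.
\end{theorem}

\begin{proof}
Take $\alpha=1$. Put $t_*=\frac12\beta\theta u_N^{1/p}\to0$ and $r_N=u_N/(4t_*^2)$. The claim is $R_N(\eps)\sim\lambda_\eps r_N$.

Fix $\lambda>\lambda_\eps$, and let $\tau$ be the largest root of $N\Pr(W\ge\tau)(\beta\theta\tau^{\beta-1})^2=\lambda$. The tail estimate gives $\tau^\beta\sim u_N$. For $A=[\tau,\infty)$, integrating the hazard rate of $W$ over $[\tau-\theta,\tau]$ gives
\[
\ln\frac{P_1(A)}{P_0(A)}\sim\beta\theta\tau^{\beta-1}\sim2t_* .
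\]
Hence $t_A\sim t_*$, $4NP(A)t_A^2\to\lambda$ and $\ln(1/P(A))\sim u_N$. By (\ref{ident}), $R_N(\eps)\le(\lambda+o(1))r_N$.

For the converse, let $\mathcal M_\theta$ consist of the designs associated with banks of size $N$. Each such $\mu$ is a sum of $N$ laws of conditional expectations of $T$. Fix $\gamma\in(0,1)$. On $|t|\ge(1+2\gamma)t_*$, the function $t^2$ is at most the convex function $9\gamma^{-2}(|t|-(1+\gamma)t_*)_+^2$. Jensen's inequality and (\ref{env}) give
\begin{align*}
\int_{|t|\ge(1+2\gamma)t_*}t^2\,d\mu&\le9\gamma^{-2}N\,\E[T^2;|T|>(1+\gamma)t_*]\\
&\le9\gamma^{-2}\beta^2e^{u_N}\E[\zeta^{2/p};\zeta>(1+\gamma)u_N]=O(e^{-\gamma u_N/2}).
\end{align*}
In particular, (\ref{lind}) holds. For $M\theta\le|t|\le(1+2\gamma)t_*$, (\ref{large}) gives
\[
\ell(t)\ge(1-\gamma)u_N(|t|/t_*)^p\ge(1-\gamma)(1+2\gamma)^{p-2}\,4r_Nt^2 .
\]
The final bound also holds for $|t|<M\theta$ and small $\theta$, by (\ref{small}) and $\theta^2r_N\to0$. Since $\gamma$ is arbitrary, the hypothesis of Proposition \ref{p4}(b) holds with $r_\theta=r_N$. Proposition \ref{p1}(a), (\ref{costlb}) and $\omega_0(\eta)\to0$ finish the proof.
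\end{proof}

The optimal uncoded threshold has magnitude below $1/\alpha$ \cite{WZX}, whereas this one grows with the network and does not depend on $(q_0,q_1)$. The right side of (\ref{finite}) is of larger order than $\theta^{-p}$, and $R_N$ is nonincreasing in $N$. The order in Theorem \ref{t3} therefore cannot be reached with $\ln N=o(\theta^{-p})$.

\section{Numerical Examples}\label{num}
In this section, the leading terms are evaluated for $\eps=0.05$, $\alpha=1$, $\theta=10^{-3}$ and an error-free channel, so that $\lambda_\eps\approx10.82$ and $C=\ln2$. For $\beta\le2$ the best uncoded threshold is zero \cite{WZX}, and it needs about $\lambda_\eps/(4f(0)^2\theta^2)$ channel uses per slot. Table \ref{tab} compares this with Theorem \ref{t3}. The entries are values of asymptotic formulas, not simulations or finite-$\theta$ guarantees.

\begin{table}[h]
\centering
\caption{Leading terms for the number of channel uses per slot}\label{tab}
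\begin{tabular}{|l|c|c|c|}\hline
$\beta$&$0.5$&$1$&$1.5$\\\hline
Uncoded zero threshold&$4.3\times10^7$&$1.1\times10^7$&$8.8\times10^6$\\\hline
Minimum over all codes&$1.1\times10^5$&$7.8\times10^6$&$5.3\times10^6$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{con}
With unlimited sensors, long blocks and no feedback, codes built on one-bit alarms are first-order optimal for the test (\ref{test}) under every noise density. The $\theta^{-2}$ law holds exactly when the score is sub-Gaussian, which in GGN means $1\le\beta\le2$. Below this range the saving comes from the cusp of the density, and above it from the tails. Theorem \ref{t1} also covers unequal priors and finitely many unknown amplitudes, but its bounds have not been evaluated here for those cases. A closed form for $\rho_p$ and the sharp constants with feedback are left open.

\appendices
\section{Proof of Propositions}
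\subsection{Proposition \ref{p1}}\label{a1}
(a) Let $O_i$ be the channel output of sensor $i$, and let $\mathbf V=(V_1,\dots,V_K)$. Data processing and conditional independence give
\[
n_iC\ge I(Y_{i1},\dots,Y_{iK};O_i|\mathbf V)\ge\sum_jI(Y_{ij};O_i|\mathbf V).
\]
Fix $j$ and the states of the other slots. The remaining observations, private randomness and channel noise are then independent across sensors and independent of slot $j$. Hence the maps $Y_{ij}\mapsto O_i$ form a bank, whose Bayes risk is at most the conditional risk of the code in slot $j$. Average over $j$ and the other states.

(b) The Berger--Tung theorem \cite{Berger,Tung}, in the form with a hidden source and $N$ encoders \cite{WA}, states the following for finite observation alphabets. On error-free links, any sum rate above $I(Y_1,\dots,Y_N;U_1,\dots,U_N)$ suffices to approach the risk of any decision function of $(U_1,\dots,U_N)$. Here this mutual information equals
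\[
I(V;U_1,\dots,U_N)+\sum_iI(U_i;Y_i|V),
\]
and the first term is at most $H(\pi)$. For real observations, approximate each quantizer's transition probabilities uniformly by ones that are constant on the cells of a finite partition. The risk and $I(U_i;Y_i|V)=H(U_i|V)-H(U_i|Y_i)$ are continuous under this approximation. The second bound is the lossless source coding theorem. In both cases, use a capacity-achieving code on each link, and realize the mixture by time sharing. \hfill$\square$

\subsection{Proposition \ref{p2}}\label{a2}
The Bayes risk $\int\min_a\sum_vx_vd(v,a)\,dm$ and each $\Phi_z$ are weakly continuous in $m$. By compactness, it suffices to show that the transform determines $m$.

Use downward induction on the sets $F\subseteq\mathcal V$. Suppose $m$ is known on the points whose support strictly contains $F$. If $z$ has support $F$, the integrand of $\Phi_z$ vanishes unless the support of $x$ contains $F$. Its integral over the points with support exactly $F$ is therefore known. Fix $v_0\in F$, and use the coordinates $\ln\frac{x_v\pi_{v_0}}{x_{v_0}\pi_v}$, $v\in F\setminus\{v_0\}$, on these points. The integral is then the Laplace transform of $(x_{v_0}/\pi_{v_0})\,m$, known on an open set. This determines $m$ on those points. \hfill$\square$

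\subsection{Proposition \ref{p3}}\label{a3}
By (\ref{hell}), the Bhattacharyya coefficient of a design is $\Phi=\exp(-\int(1-\sqrt{1-t^2})\,d\mu)$. The integrand lies between $t^2/2$ and $t^2$. The Bhattacharyya bounds are $2e(\mu)\le\Phi\le2\sqrt{e(\mu)(1-e(\mu))}$.

The left bound shows that one atom at $t$ of mass $2t^{-2}\ln\frac1{2\eps}$ has risk at most $\eps$. This proves the upper estimate. The right bound gives $\int t^2d\mu\ge-\frac12\ln[4e(\mu)(1-e(\mu))]$. This function of the risk is convex and decreasing on $(0,\frac12]$, so Jensen's inequality proves the lower estimate.

The two laws of the counts in $F$ are at total variation distance at most $\sqrt{1-\Phi_F^2}\le(2\int_Ft^2d\mu)^{1/2}$, where $\Phi_F$ is their Bhattacharyya coefficient. The FC can simulate the deleted counts from their law in state $0$. This increases the risk by at most half of that distance. \hfill$\square$

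\subsection{Proposition \ref{p4}}\label{a4}
(a) For the exponent $(1-z,z)$, one has $k_z(t)=2z(1-z)t^2+O(|t|^3)$ on $[-1,1]$. Hence the transforms converge to $e^{-\lambda z(1-z)/2}$. This is the transform of the test between $\mathcal N(0,1)$ and $\mathcal N(\sqrt\lambda,1)$, whose risk is $Q(\sqrt\lambda/2)$. Apply Proposition \ref{p2}.

(b) The function $\eps\mapsto\lambda_\eps$ is convex and decreasing on $(0,\frac12]$. With $M=-d\lambda_\eps/d\eps>0$, its tangent line gives $\lambda+MQ(\sqrt\lambda/2)\ge\lambda_\eps+M\eps$ for all $\lambda\ge0$. It follows that
\[
\liminf_{\theta\to0}\ \inf_{\mu\in\mathcal M_\theta}\Big[\frac1{r_\theta}\int\ell\,d\mu+Me(\mu)\Big]\ge\lambda_\eps+M\eps .
\]
Indeed, a sequence violating this has bounded normalized cost. Along a subsequence that cost converges to some $\lambda$, and $4\int t^2d\mu_\theta\to\lambda'\le\lambda$. By (a), the risk tends to $Q(\sqrt{\lambda'}/2)\ge Q(\sqrt\lambda/2)$, contradicting the tangent inequality. Averaging the displayed bound over a mixture proves (b).

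(c) Apply (b) to all designs, with $r_\theta=\kappa/4\sim1/(8\sigma^2)$. Its hypothesis follows from $\ell(t)\ge\kappa t^2$ and $\mu(|t|\ge\delta)\le\int\ell\,d\mu\big/\inf_{|t|\ge\delta}\ell(t)$. This gives the lower bound. Next choose $t_\theta$ with $\ell(t_\theta)/t_\theta^2\sim\kappa$. The assumption forces $t_\theta\to0$. For $\lambda>\lambda_\eps$, one atom at $t_\theta$ of mass $\lambda/(4t_\theta^2)$ eventually has risk below $\eps$ by (a), and its cost is asymptotic to $\lambda\kappa/4$. \hfill$\square$

\subsection{Proposition \ref{p5}}\label{a5}
Let $M=\Psi_g(\eps)<\infty$. It suffices to consider mixtures with risk at most $\eps$ and $\ell$-cost at most $Mr$. Delete all atoms at which $\ell<(1-\gamma)rg$. By (\ref{star}), these satisfy $\ell(t)\ge rt^2/\gamma$, so the average of $\int t^2d\mu$ over the deleted atoms is at most $\gamma M$. By Proposition \ref{p3} and Jensen's inequality, the remaining mixture has risk at most $\eps+\sqrt{\gamma M}$. The original cost is therefore at least $(1-\gamma)r\,\Psi_g(\eps+\sqrt{\gamma M})$. Let $\theta\to0$ and then $\gamma\to0$, using the continuity of the finite convex function $\Psi_g$. \hfill$\square$

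\end{document}
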